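\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ke}{\mathcal K_\epsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\hm}{\widehat\mu_n}

\begin{document}

\title{Identification and minimax rates in nonparametric Gaussian and Poisson regression with nondifferential outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators of nonparametric generalized linear models limit the bias caused by a fixed fraction of outliers, but do not remove it. We study nondifferential outliers: each response is altered with probability at most $\epsilon$, in an unknown way that may depend arbitrarily on its true value but not otherwise on the covariate. For Poisson and unit-variance Gaussian responses and fixed $0<\epsilon<1/2$, a bounded mean function in a Sobolev ball can be estimated up to an additive constant at the rate $\log\log n/\log n$, and no faster. Unless the function is nearly constant, this slow error is a smooth distortion of the vertical axis, and the remaining error has the usual nonparametric order. Uniform consistency up to a constant is possible exactly for $\epsilon<1/2$ with Gaussian responses, for every $\epsilon<1$ with Poisson responses, and for no $\epsilon>0$ with binary responses. For $\epsilon<1/2$ and any exponential family with a positive continuous density on an interval, or with support on all nonnegative integers, a nonconstant continuous regression function is identified up to at most two real parameters.
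\end{abstract}

\section{Introduction}

Let $Y_1^*,\ldots,Y_n^*$ be independent responses at fixed points $t_i\in[0,1]$. In a nonparametric generalized linear model (GLM) with known dispersion, $Y_i^*$ has density
\begin{equation}\label{eq:glm}
\exp\{y\,g_0(t_i)-b(g_0(t_i))\}
\end{equation}
with respect to a measure $\lambda$, where $g_0$ is an unknown smooth function. We wish to recover the mean function $\mu_0=b'(g_0)$ when a fraction $\epsilon$ of the responses may have been recorded wrongly.

Kalogridis, Claeskens and Van Aelst (2022) estimate $g_0$ by minimizing a penalized density power divergence. Their spline estimators are Fisher consistent, have bounded influence, and possess local versions that converge at the optimal rate when the data follow \eqref{eq:glm}. Fisher consistency is lost as soon as the data are contaminated, since a bounded influence function limits the bias without making it zero. If the outliers may depend freely on the covariate, no method can do better in this respect. Regression functions within a small multiple of $\epsilon$ of each other then produce the same data (Chen, Gao and Ren, 2018; Du et al., 2018). Accordingly, the risk bounds of Baraud and Chen (2020) for exponential families contain a contamination term that does not vanish with $n$.

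Many recording errors do not depend freely on the covariate. Rounding, capping, misplaced decimal points and default codes all act on the value being recorded. Such errors are called \emph{nondifferential}. The Gaussian and binary experiments of Kalogridis et al.\ are of this kind, and so is the contamination behind their influence function, which places the same outlying value at every design point. At a single design point the restriction is of no help, because the outliers can still have any distribution. The question is whether it helps that the same unknown mechanism operates along the whole curve.

Earlier results obtain consistency from other kinds of structure. Kotekal and Gao (2024) treat a Gaussian location model in which outliers arise by shifts of the mean, and obtain the rate $(\log n)^{-1/2}$ for fixed $\epsilon<1/2$. Their Fourier method uses the fact that this contamination is a convolution. Diakonikolas et al.\ (2026) allow arbitrary response outliers in linear regression and obtain consistency from the unbounded tails of the covariates. Among work on measurement error, Hausman, Abrevaya and Scott-Morton (1998) rely on a linear index, Hu and Schennach (2008) on an instrument and a centring condition, and Molinari (2008) derives identification regions for misclassified discrete variables. Closest to our setting, Breunig and Martin (2021) allow nondifferential outcome errors without a parametric response law. Assuming that the mean recorded value is monotone in the true value, they identify the regression function up to an arbitrary increasing transformation. Removing that transformation requires separability and normalization assumptions.

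We show that the exponential family itself can determine this transformation. No validation data, repeated measurements, linear component or monotonicity of the errors are needed. For Gaussian and Poisson responses, a bounded Sobolev class and fixed $0<\epsilon<1/2$, the minimax rate for $\mu_0$ up to an additive constant is $\log\log n/\log n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For Poisson responses, consistency up to a constant persists for every $\epsilon<1$ (Theorem~\ref{thm:threshold}). Theorem~\ref{thm:general} gives an identification result for a broad class of other families when $\epsilon<1/2$. The common idea is that the law of the recorded response is an analytic function of the parameter. Its values on a short interval therefore constrain it at large complex arguments, where two different regression functions can be told apart.

\section{The model and the proposed estimator}\label{sec:model}

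\subsection{Nondifferential contamination}

Let $F_x$ be the response law with mean $x$, on the sample space $\mathcal Y$. Unless stated otherwise, $F_x$ is either $N(x,1)$ or Poisson$(x)$. For a measure $F$ and a kernel $K$ write $FK=\int K(y,\cdot)F(dy)$. We use $\|\cdot\|_1$ for the total variation norm, so that probability measures have norm one. We use $\|\cdot\|$ for the norm of $\mathcal L^2([0,1])$, and put $\osc\mu=\max\mu-\min\mu$.

For $0<\epsilon<1$, let $\Ke$ be the set of Markov kernels on $\mathcal Y$ with $K(y,\{y\})\ge1-\epsilon$ for all $y$. Equivalently, $K=(1-\epsilon)\Id+\epsilon K_1$ for an arbitrary Markov kernel $K_1$. We observe independent variables
\begin{equation}\label{eq:model}
Y_i\sim F_{\mu_0(t_i)}K,\qquad (i=1,\ldots,n),
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(A1)] The design points are $t_i=i/n$.
\item[(A2)] The function $\mu_0$ lies in $\M=\{\mu\in\mathcal W^{m,2}([0,1]):\mu([0,1])\subset I,\ \|\mu^{(m)}\|\le M\}$. The integer $m\ge1$ and the radius $M>0$ are known, and $I$ is a known nondegenerate compact interval in the interior of the mean space.
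\item[(A3)] The kernel $K$ is an unknown element of $\Ke$, for a fixed known $\epsilon\in(0,1)$.
\end{itemize}
Only an upper bound on the error probability is required in (A3), and clean data correspond to $K=\Id$. The class $\M$ is compact in the supremum norm and bounded in $\mathcal W^{1,2}$. Its $\eta$-entropy in the supremum norm is $O(\eta^{-1/m})$ (Birman and Solomjak, 1967). Put
\[
r_n=n^{-m/(2m+1)},\qquad \ell_n=\frac{\log\log n}{\log n},\qquad \Delta(\mu,\nu)=\inf_{c\in\mathbb R}\|\mu-\nu-c\|.
\]
Here $r_n$ is the optimal rate for clean data, and $\Delta$ measures the error in the contrasts $\mu(t)-\mu(s)$.

\subsection{An estimator based on tests}

The class $\Ke$ is very large, but it is convex. This allows us to use the testing method of Le Cam (1973) and Birg\'e (1983) without estimating $K$.

Let $\mathcal N\subset\M$ be an $r_n$-net in the supremum norm with $\log|\mathcal N|=O(nr_n^2)$. Fix $x_*\in I$ and partition $\mathcal Y$ into finitely many intervals of positive probability, called cells. Let $\Pi(y,\cdot)$ be the law $F_{x_*}$ conditioned on the cell of $y$. Since $\{F_x:x\in I\}$ is compact in $\mathcal L^1$, a fine enough partition satisfies
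\begin{equation}\label{eq:Pi}
\sup_{x\in I}\|F_x\Pi-F_x\|_1\le r_n .
\end{equation}

For $\nu\in\mathcal N$, let $\mathcal P_\nu$ be the set of arrays of cell probabilities of $(F_{\nu(t_i)}K)_{i\le n}$, as $K$ ranges over $\Ke$. This is a convex subset of a finite-dimensional space, on which we use the norm $(n^{-1}\sum_i\|v_i\|_1^2)^{1/2}$. Let $D$ be a large constant, and consider each unordered pair $\{\nu,\nu'\}$ for which $\mathcal P_\nu$ and $\mathcal P_{\nu'}$ are at distance at least $Dr_n$. The separation theorem gives a number $s$ and functions $h_i$, constant on cells and with $n^{-1}\sum_i\|h_i\|_\infty^2\le1$, such that the mean of $n^{-1}\sum_ih_i(Y_i)$ is at least $s+Dr_n/2$ on $\mathcal P_\nu$ and at most $s-Dr_n/2$ on $\mathcal P_{\nu'}$. We reject $\nu$ if this statistic is below $s$, and reject $\nu'$ otherwise. An element of $\mathcal N$ that is never rejected is a \emph{survivor}.

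Finally, take any pilot estimator $\widetilde\mu_n$ and any constant $C_0>0$. The pilot may be a penalized likelihood or density power divergence spline, expressed on the mean scale. Set $\hm=\widetilde\mu_n$ if some survivor $\nu$ has $\|\nu-\widetilde\mu_n\|\le(C_0+1)r_n$. Otherwise let $\hm$ be the first survivor in a fixed ordering, or the first element of $\mathcal N$ if there is none.

\section{Asymptotic behaviour of the estimator}

\subsection{Rates of convergence}

Write $\M_n=\{\mu\in\M:\osc\mu\ge1/\log n\}$. Every fixed nonconstant element of $\M$ belongs to $\M_n$ for large $n$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) with Gaussian or Poisson responses and $\epsilon<1/2$, and let $D$ be large enough. There are constants $C,C_1,C_2,\ldots$ such that, for all large $n$, all $\mu_0\in\M$ and all $K\in\Ke$, the following statements hold with probability at least $1-\exp(-nr_n^2)$.
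\begin{itemize}
\item[(a)] $\Delta(\hm,\mu_0)\le C\ell_n$.
\item[(b)] If $\mu_0\in\M_n$, there is a random smooth function $\varphi$ on the range of $\mu_0$ such that
\[
\|\hm-\varphi\circ\mu_0\|\le Cr_n,\qquad |\varphi'-1|\le C_1\ell_n,\qquad |\varphi^{(j)}|\le C_j\ell_n\quad(j\ge2).
\]
\item[(c)] If $\mu_0\in\M_n$ and the responses are Gaussian, then $\|\hm-\mu_0\|\le C\ell_n^{1/2}$.
\item[(d)] If $\|\widetilde\mu_n-\mu_0\|\le C_0r_n$, then $\hm=\widetilde\mu_n$.
\end{itemize}
\end{theorem}

By (b), the contamination affects the estimate only through a smooth increasing change of the vertical scale, apart from an error of the clean-data order. By (d), the protection costs no efficiency: if the pilot is within $C_0r_n$ of $\mu_0$ on clean data with probability tending to one, then $\hm$ equals the pilot with probability tending to one. Some variation in $\mu_0$ is necessary in (c), because for constant mean functions \eqref{eq:model} is Huber's location model.

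The logarithmic rates, including their iterated logarithms, cannot be improved.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3) with Gaussian or Poisson responses. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\overline\mu_n}\ \sup_{\mu_0\in\M_n,\,K\in\Ke}\Pr\{\Delta(\overline\mu_n,\mu_0)\ge c\ell_n\}\ge\tfrac12,
\]
where the infimum is over all estimators. For Gaussian responses the same bound holds for the event $\{\|\overline\mu_n-\mu_0\|\ge c\ell_n^{1/2}\}$.
\end{theorem}

Theorem~\ref{thm:upper} rests on a deterministic stability result, which needs no smoothness beyond continuity.

\begin{prop}\label{prop:rigid}
Let the responses be Gaussian or Poisson and let $\epsilon<1/2$. Let $\mu,\nu:[0,1]\to I$ be continuous, let $K,K'\in\Ke$, and suppose that
\[
e(t):=\|F_{\mu(t)}K-F_{\nu(t)}K'\|_1\le\delta\le\delta_0\qquad\text{for all }t.
\]
Put $L=\log(1/\delta)$ and $k=L/\log L$. Then $\osc(\nu-\mu)\le C/k$. If $\osc\mu\ge L^{-2}$, there is a smooth function $\varphi$ on the range of $\mu$ with
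\[
|\nu(t)-\varphi(\mu(t))|\le Ce(t),\qquad |\varphi'-1|\le C_1/k,\qquad|\varphi^{(j)}|\le C_j/k\quad(j\ge2),
\]
and in the Gaussian case also $|\varphi(x)-x|\le Ck^{-1/2}$. The positive constants $\delta_0$, $C$ and $C_j$ depend only on $\epsilon$, $I$ and $j$.
\end{prop}

To see where this comes from, define $F_z$ for $z\in\mathbb C$ by the density $(2\pi)^{-1/2}e^{-(y-z)^2/2}$ or $e^{-z}z^y/y!$. Then $z\mapsto F_z$ is an entire function with values in the complex measures, and
\begin{equation}\label{eq:Lambda}
\|F_z\|_1=e^{\Lambda(z)},\qquad
\Lambda(z)=\begin{cases}(\im z)^2/2&\text{(Gaussian)},\\ |z|-\re z&\text{(Poisson)}.\end{cases}
\end{equation}
For $\epsilon<1/2$, a kernel in $\Ke$ changes norms by a bounded factor. We extend the relation between $\mu$ and $\nu$ to a disc on which $\Lambda$ reaches the order $k$. The extension must preserve $\Lambda$ up to a bounded error, and this forces its slope to be $1+O(1/k)$.

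\subsection{The largest tolerable fraction of outliers}

The following examples show what cannot be recovered.

\begin{example}[Poisson responses]\label{ex:pois}
Adding an independent Poisson$(c)$ count changes $\mu_0$ into $\mu_0+c$. This kernel lies in $\Ke$ when $1-e^{-c}\le\epsilon$. Hence the additive constant in $\Delta$ is unavoidable.
\end{example}

\begin{example}[Gaussian responses]\label{ex:gauss}
Reflect the response about the midpoint of $I$ with probability $1/2$. This kernel lies in $\mathcal K_{1/2}$, and it gives the same data for $\mu_0$ and for its mirror image.
\end{example}

\begin{example}[Binary responses]\label{ex:bin}
Recording a one as a zero with probability $\beta\le\epsilon$ changes $\mu_0$ into $(1-\beta)\mu_0$.
\end{example}

Call the contrasts \emph{estimable} if some estimator $\overline\mu_n$ satisfies
\[
\sup_{\mu_0\in\M,\,K\in\Ke}\Pr\{\Delta(\overline\mu_n,\mu_0)>\eta\}\to0\qquad\text{for every }\eta>0.
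\]

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For Poisson responses, the contrasts are estimable for every $\epsilon<1$, by $\hm$ with $D$ large enough.
\item[(b)] For Gaussian responses, they are estimable if and only if $\epsilon<1/2$.
\item[(c)] For binary responses, they are not estimable for any $\epsilon>0$.
\end{itemize}
\end{theorem}

Part (a) allows, for instance, $99\%$ of the counts to be altered by an unknown rule. For $\epsilon\ge1/2$ the kernel need not be injective, and Proposition~\ref{prop:rigid} does not apply. The proof uses the factorization of entire functions instead, and gives no rate.

\subsection{Other exponential families}

Let $P_\theta$ have density $e^{y\theta-b(\theta)}$ with respect to $\lambda$, and let $\Theta\ne\emptyset$ be the interior of the natural parameter space. We consider two cases.
\begin{itemize}
\item[(B1)] $\mathcal Y$ is an open interval on which $\lambda$ has a positive continuous Lebesgue density. We put $z(\theta)=\theta$ and $S=\{z\in\mathbb C:\re z\in\Theta\}$.
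\item[(B2)] $\mathcal Y=\{0,1,2,\ldots\}$ and $\lambda$ charges every point. We put $z(\theta)=e^\theta$ and $S=\{z\in\mathbb C:|z|<e^{\sup\Theta}\}$.
\end{itemize}

\begin{theorem}\label{thm:general}
Assume (B1) or (B2), and let $\epsilon<1/2$. Let $g,\widetilde g:[0,1]\to\Theta$ be continuous, with $g$ nonconstant. If $P_{g(t)}K=P_{\widetilde g(t)}K'$ for all $t$ and some $K,K'\in\Ke$, then $z(\widetilde g)=\psi(z(g))$ for a conformal automorphism $\psi$ of $S$ that is real on the real axis.
\end{theorem}

If $S=\mathbb C$, these automorphisms are the invertible real affine maps. Otherwise $S$ is a disc, a half-plane or a strip, and they form a one-parameter group together with a reflection. Thus at most two real parameters of $g$ remain undetermined. Sometimes none does.

\begin{cor}\label{cor:gamma}
For exponential responses, or gamma responses with known shape, the conditions of Theorem~\ref{thm:general} imply $\widetilde g=g$.
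\end{cor}

\section{Discussion}

Binary, Gaussian and Poisson regression are usually made robust by one and the same device. Under nondifferential contamination they behave differently: the contrasts can be recovered up to the error fractions $0$, $1/2$ and $1$, respectively.

Our results describe what is statistically possible. The estimator searches an exponentially large net, and we do not know whether its rates can be attained in polynomial time. The proofs also use the exact form of the response family, including its dispersion. Two questions about rates remain open. One is whether $\ell_n$ is attainable for Poisson responses when $\epsilon\ge1/2$. The other is the minimax rate for the remaining families of Theorem~\ref{thm:general}.

\appendix
\section*{Appendix: proofs of the theoretical results}

Generic positive constants are denoted by $c$ and $C$ and may change between appearances.

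\section{Proofs of Proposition 1 and Theorem 1}

Throughout this section, $L=\log(1/\delta)$, $k=L/\log L$, and $\delta$ is sufficiently small. The first lemma is a polynomial extrapolation bound of a familiar type; compare Demanet and Townsend (2019).

\begin{lemma}\label{lem:extra}
For every $C'>0$ there is $\kappa\in(0,1/12)$ with the following property for small $\delta$. Let $J\subset I$ be an interval of length at least $L^{-2}$, and let $k^{1/3}\le r\le k$. Let $U$ be holomorphic on $\{|z|\le r\}$, with values in a Banach space with norm $|\cdot|$. If $|U|\le e^{C'k}$ on this disc and $|U|\le\delta^{1/2}$ on $J$, then $|U|\le e^{-k}$ on $\{|z|\le\kappa r\}$.
\end{lemma}

\begin{proof}
Choose $[x_0-\tau,x_0+\tau]\subset J$ with $\tau=L^{-2}/2$. Let $p=\lfloor k/8\rfloor$, and let $P$ be the Taylor polynomial of $U$ at $x_0$ of degree less than $p$. Cauchy's estimates on $\{|z-x_0|\le r/2\}$ give
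\[
|U(z)-P(z)|\le2e^{C'k}(2|z-x_0|/r)^p,\qquad |z-x_0|\le r/4 .
\]
Hence $|P|\le\delta^{1/2}+2e^{C'k}(2\tau/r)^p$ on $[x_0-\tau,x_0+\tau]$. By Bernstein's growth inequality, a polynomial of degree at most $p$ that is bounded by one on this interval is bounded by $(3u/\tau)^p$ on $\{|z-x_0|\le u\}$, for $u\ge\tau$. This extends to $P$ by applying linear functionals. Taking $u=2\kappa r$, we obtain for $|z|\le\kappa r$ that
\[
|U(z)|\le(12\kappa rL^2)^p\delta^{1/2}+4e^{C'k}(12\kappa)^p .
\]
The first term is at most $L^{3k/8}\delta^{1/2}=\delta^{1/8}=o(e^{-k})$. The second is at most $e^{-k}/2$ if $\kappa$ is small enough.
\end{proof}

\begin{lemma}\label{lem:schwarz}
Let $r>B>0$, and let $\psi$ be holomorphic on $\{|z|\le r\}$ and real on the real axis. Suppose that $|\psi(0)|\le B$ and that $|\Lambda(\psi(z))-\Lambda(z)|\le B$ on the disc. In the Gaussian case suppose also that $\im\psi(ir/2)\ge0$. Then $d(z)=\psi(z)-\psi(0)-z$ satisfies, for $|z|\le r/2$,
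\[
|d(z)|\le CB|z|/r^2\quad\text{(Gaussian)},\qquad |d(z)|\le CB|z|/r\quad\text{(Poisson)}.
\]
\end{lemma}

\begin{proof}
If $\Gamma$ is holomorphic on the disc, $\re\Gamma\ge0$ on its boundary and $\Gamma(0)$ is real, then the Herglotz formula gives
\begin{equation}\label{eq:herglotz}
|\Gamma(z)|\le3\Gamma(0)\le9\re\Gamma(z_1),\qquad |z|,|z_1|\le r/2 .
\end{equation}

In the Gaussian case take $\Gamma(z)=B-(r^2-z^2)d(z)/(2z)$. On $|z|=r$ we have $r^2/z=\bar z$, and therefore
\[
B-\re\Gamma(z)=\im z\,(\im\psi(z)-\im z)\le\Lambda(\psi(z))-\Lambda(z)\le B .
\]
The assumptions at $ir/2$ give $|\im d(ir/2)|\le4B/r$. Thus $\re\Gamma(ir/2)=B-(5r/4)\im d(ir/2)\le6B$, and \eqref{eq:herglotz} proves the claim.

In the Poisson case take $\Gamma(z)=3B-(r-z)d(z)/z$. On $|z|=r$,
\[
\re\{(r/z-1)\psi(z)\}\le\Lambda(\psi(z))\le\Lambda(z)+B=\re\{(r/z-1)z\}+B .
\]
Since $|(r/z-1)\psi(0)|\le2B$, it follows that $\re\Gamma\ge0$ there. The number $\psi(-r/2)$ is real and $\Lambda(-r/2)=r>B$, so $|\psi(-r/2)+r/2|\le B/2$. Hence $\Gamma(-r/2)=3B+3d(-r/2)\le8B$, and \eqref{eq:herglotz} applies again.
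\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
By a Neumann series, $K'$ is invertible on complex measures, and its inverse has norm at most $A=1/(1-2\epsilon)$. The entire function $H(z)=F_zK(K')^{-1}$ satisfies
\begin{equation}\label{eq:H}
\|H(z)\|_1\le Ae^{\Lambda(z)},\qquad\|H(\mu(t))-F_{\nu(t)}\|_1\le Ae(t).
\end{equation}
Let $J$ be the range of $\mu$, and write $F(h)=\int h\,dF$.

\emph{Step 1: the function $\varphi$.} Let $h_0(y)=1\{y>0\}$. The function $a(x)=F_x(h_0)$ is smooth and has a positive derivative. Define $\varphi(x)=a^{-1}(H(x)(h_0))$ for $x\in J$. By \eqref{eq:H} and Cauchy's estimates, $\varphi$ is well defined, each of its derivatives is bounded by a constant, and $|\nu(t)-\varphi(\mu(t))|\le Ce(t)$. If $\osc\mu<L^{-2}$, this gives $\osc(\nu-\mu)\le CL^{-2}\le C/k$, and we are done. From now on assume $\osc\mu\ge L^{-2}$.

\emph{Step 2: a holomorphic substitute for $\varphi$.} Make the following choices:
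\[
\begin{array}{llll}
\text{Gaussian:}&R=\sqrt k,&\eta=iR,&h_\pm(y)=\exp(\pm iRy+R^2/2);\\[2pt]
\text{Poisson:}&R=k,&\eta=1,&h_+(y)=2^y1\{y\le2k\},\quad h_-(y)=1\{y=0\}.
\end{array}
\]
In both cases $|\eta|R=k$, $\|h_\pm\|_\infty\le e^{2k}$, and $\Lambda\le2k$ on $\{|z|\le R\}$. Moreover, $F_x(h_\pm)=e^{\pm\eta x}+O(\delta)$ on $I$. The only error here is the Poisson tail, which is at most $C^kk^{-2k}\le\delta$.

Put $G_\pm(z)=H(z)(h_\pm)$. Since $k=o(L)$, \eqref{eq:H} yields
\begin{equation}\label{eq:G}
|G_\pm(z)|\le e^{5k}\quad(|z|\le R),\qquad G_\pm(\mu(t))=e^{\pm\eta\nu(t)}\{1+O(\delta^{3/4})\}.
\end{equation}
Lemma~\ref{lem:extra}, applied to $G_+G_--1$, shows that $G_+$ has no zero on a disc of radius $r_1=\kappa R$. On this disc define $\psi_1=\eta^{-1}\log G_+$, with the branch for which $\psi_1(\mu(0))=\nu(0)+O(\delta^{3/4})$. By \eqref{eq:G}, the continuous function $\eta\{\psi_1(\mu(t))-\nu(t)\}$ stays within $O(\delta^{3/4})$ of $2\pi i\mathbb Z$. It is therefore $O(\delta^{3/4})$ for all $t$.

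We have $\re(\eta\psi_1)\le5k$ and $|\eta\psi_1(\mu(0))|\le Ck$. The Borel--Carath\'eodory inequality, on the disc with centre $\mu(0)$ and radius $3r_1/4$, gives $|\psi_1|\le Ck/|\eta|=CR$ for $|z|\le r_1/2$. Set $\psi(z)=\{\psi_1(z)+\overline{\psi_1(\bar z)}\}/2$. Then $\psi$ is real on the real axis, and
\begin{equation}\label{eq:psi}
|\psi(z)|\le CR\quad(|z|\le r_1/2),\qquad\psi(\mu(t))=\nu(t)+O(\delta^{3/4}).
\end{equation}
Cauchy's estimate gives $|\psi'|\le C$ for $|z|\le r_1/4$, and hence $|\psi(0)|\le C$.

\emph{Step 3: the slope.} By \eqref{eq:psi}, the function $U(z)=F_zK-F_{\psi(z)}K'$ has norm at most $e^{Ck}$ for $|z|\le r_1/2$ and at most $\delta^{1/2}$ on $J$. A second application of Lemma~\ref{lem:extra} gives $\|U\|_1\le e^{-k}$ on a disc of radius $r=cR$. Separating the identity parts of $K$ and $K'$, we find on this disc that
\[
(1-\epsilon)\|F_z-F_{\psi(z)}\|_1\le\epsilon(\|F_z\|_1+\|F_{\psi(z)}\|_1)+e^{-k}.
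\]
Fix $\rho$ with $\epsilon/(1-\epsilon)<\rho<1$. Since $\|F_z\|_1\ge1$,
\begin{equation}\label{eq:overlap}
\|F_z-F_{\psi(z)}\|_1\le\rho\,(\|F_z\|_1+\|F_{\psi(z)}\|_1),\qquad|z|\le r .
\end{equation}
In particular, $|\Lambda(\psi(z))-\Lambda(z)|\le\log\{(1+\rho)/(1-\rho)\}$.

In the Gaussian case, suppose that $\im\psi(ir/2)<0$. Lemma~\ref{lem:schwarz} then applies to $-\psi$ and gives $\psi(r/2)=-r/2+O(1)$. At $z=r/2$ the left side of \eqref{eq:overlap} would tend to $2$, whereas the right side is $2\rho$. This is impossible for small $\delta$. Lemma~\ref{lem:schwarz} thus applies to $\psi$ in both families, and gives
\begin{equation}\label{eq:affine}
\psi(z)=z+\gamma+d(z),\qquad\gamma=\psi(0),\qquad|d(z)|\le C|z|/k\quad(|z|\le r/2).
\end{equation}

By Cauchy's estimates, each derivative of $d$ is $O(1/k)$ on $I$. The difference $\varphi-\psi$ is $O(\delta^{3/4})$ on $J$, and each of its derivatives is bounded. Taking a $j$th finite difference inside $J$ with step $\delta^{1/(2j)}$ shows that its $j$th derivative is $O(\delta^{1/4}+\delta^{1/(2j)})=o(1/k)$. This proves the bounds on the derivatives of $\varphi$, and with them the bound on $\osc(\nu-\mu)$.

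\emph{Step 4: the Gaussian level.} We use a frequency at which the shift $\gamma$ reverses the phase, in the spirit of Kotekal and Gao (2024). Suppose that $|\gamma|\ge C_*k^{-1/2}$ for a large constant $C_*$. Put $s=\pi/\gamma$ and $z=is$. Then $|z|\le r/2$, and \eqref{eq:affine} gives $|s\,d(z)|+|d(z)|^2\le CC_*^{-2}$. For $h(y)=e^{-isy}$ we have
\[
F_z(h)=\|F_z\|_1,\qquad F_{\psi(z)}(h)=-e^{-isd(z)}\|F_z\|_1,\qquad
\|F_{\psi(z)}\|_1=e^{s\im d(z)+(\im d(z))^2/2}\|F_z\|_1 .
\]
Now \eqref{eq:overlap} implies $2\le2\rho+O(C_*^{-2})$, which is false for large $C_*$. Hence $|\gamma|\le Ck^{-1/2}$, and the last assertion follows from \eqref{eq:affine}.
\end{proof}

The next lemma links the estimator to the proposition. It holds for every $\epsilon<1$.

\begin{lemma}\label{lem:tests}
Assume (A1)--(A3) and let $D$ be large enough. With probability at least $1-\exp(-nr_n^2)$, statement (d) of Theorem~\ref{thm:upper} holds, and there are $\nu\in\M$ and $\widetilde K,\widetilde K'\in\Ke$ such that $e(t)=\|F_{\mu_0(t)}\widetilde K-F_{\nu(t)}\widetilde K'\|_1$ satisfies
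\[
\|\hm-\nu\|\le Cr_n,\qquad\|e\|\le Cr_n,\qquad\|e\|_\infty\le Cr_n^{1/2}.
\]
\end{lemma}

\begin{proof}
Choose $\nu_0\in\mathcal N$ with $\|\nu_0-\mu_0\|_\infty\le r_n$. Since $\|F_x-F_{x'}\|_1\le2|x-x'|$ on $I$, the true array of cell probabilities is within $2r_n$ of $\mathcal P_{\nu_0}$. By Hoeffding's inequality and a union bound, $\nu_0$ is rejected with probability at most
\[
|\mathcal N|\exp\{-n(D/2-2)^2r_n^2/2\}\le\exp(-nr_n^2).
\]

Suppose that $\nu_0$ survives. Then (d) follows from the definition of $\hm$, and in every case $\hm$ is within $(C_0+1)r_n$ of a survivor $\nu$. Two survivors cannot have been tested against each other. Hence some kernels $(1-\epsilon)\Id+\epsilon K_1$ and $(1-\epsilon)\Id+\epsilon K_1'$ give arrays in $\mathcal P_{\nu_0}$ and $\mathcal P_\nu$ at distance less than $Dr_n$. Put
\[
\widetilde K=(1-\epsilon)\Id+\epsilon K_1\Pi,\qquad\widetilde K'=(1-\epsilon)\Id+\epsilon K_1'\Pi .
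\]
The norm $\|F\Pi\|_1$ equals the $\ell^1$ norm of the cell masses of $F$. Together with \eqref{eq:Pi}, this gives $\{n^{-1}\sum_ie(t_i)^2\}^{1/2}\le(D+4)r_n$.

The function $e$ is absolutely continuous with $|e'|\le2(|\mu_0'|+|\nu'|)$, so $\|e'\|\le C$. Therefore $\|e\|\le(D+4)r_n+C/n$, and $\|e\|_\infty^2\le\|e\|^2+2\|e\|\,\|e'\|\le Cr_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Lemma~\ref{lem:tests}, apply Proposition~\ref{prop:rigid} to $\mu_0$ and $\nu$ with $\delta=Cr_n^{1/2}$. Then $1/k\asymp\ell_n$, and $L^{-2}\le1/\log n$ for large $n$. Parts (a)--(c) follow from $\|\hm-\nu\|+\|e\|\le Cr_n$. Part (d) is contained in the lemma.
\end{proof}

\section{Proof of Theorem 2}

We construct $K,K'\in\Ke$ such that, for large $n$,
\begin{equation}\label{eq:confuse}
\sup_{x\in I}\|F_xK-F_{\varphi(x)}K'\|_1\le n^{-2}.
\end{equation}
We do so for a map $\varphi(x)=(1-\beta)x$ with $\beta\asymp\ell_n$, and in the Gaussian case also for $\varphi(x)=x+\beta$ with $\beta\asymp\ell_n^{1/2}$.

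This suffices. Fix a nonconstant $\mu\in\M$ with values in the interior of $I$. For large $n$, both $\mu$ and $\varphi\circ\mu$ belong to $\M_n$, and the two laws of the sample differ by at most $1/n$ in norm. The functions are separated by $\beta\Delta(\mu,0)$ in the loss $\Delta$ in the first case, and by $\beta$ in $\mathcal L^2$ in the second. Le Cam's two-point bound gives the theorem.

\emph{Poisson responses.} Let $N=\lceil3/\ell_n\rceil$, $\beta=\epsilon/N$ and $K'=\Id$. Let $K$ leave counts above $N$ unchanged and replace $y\le N$ by a Binomial$(y,1-\beta)$ count. Then $K(y,\{y\})\ge(1-\beta)^N\ge1-\epsilon$. Thinning every count would turn $F_x$ into $F_{(1-\beta)x}$. Hence the left side of \eqref{eq:confuse} is at most $2\sup_{x\in I}x^N/N!=n^{-3+o(1)}$.

\emph{Gaussian responses.} In this part let $k=\lceil5/\ell_n\rceil$. The norm of a signed kernel $E$ is $\sup_y\|E(y,\cdot)\|_1$. Write $U(x)\approx V(x)$ if
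\[
\|U(x)-V(x)\|_1\le C^kk^{-k/2}=n^{-5/2+o(1)}
\]
uniformly over real $x$ within distance one of $I$.

\emph{Step 1: small analytic terms.} Let $U(z)=\sum_jU_jz^j$ be entire, with real signed measures $U_j$, and suppose that $\|U(z)\|_1\le e^{-2k}$ for $|z|\le\sqrt k$. We claim that $F_xE_U\approx U(x)$ for a signed kernel $E_U$ of norm at most one, whose rows have mass zero if every $U(z)$ has mass zero.

For polynomials $p$ of degree at most $k$, Gaussian hypercontractivity states that $\|p\|_{\mathcal L^4(F_0)}\le3^{k/2}\|p\|_{\mathcal L^2(F_0)}$ (Janson, 1997, Chapter 5). H\"older's inequality then gives $\|p\|_{\mathcal L^2(F_0)}\le3^k\|p\|_{\mathcal L^1(F_0)}$. Let $\mathrm{He}_l$ be the Hermite polynomials, with $F_0(\mathrm{He}_l^2)=l!$. Extending the functional $p\mapsto F_0(p\,\mathrm{He}_j)$ to $\mathcal L^1(F_0)$ by the Hahn--Banach theorem, we obtain real functions $h_0,\ldots,h_k$ with
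\[
\|h_j\|_\infty\le3^k\sqrt{j!},\qquad F_0(h_j\mathrm{He}_l)=j!\,1\{j=l\}\quad(l\le k).
\]
Since $dF_x/dF_0=\sum_lx^l\mathrm{He}_l/l!$, it follows that $|F_x(h_j)-x^j|\le\|h_j\|_\infty\sum_{l>k}|x|^l/\sqrt{l!}$.

Put $E_U(y,\cdot)=\sum_{j\le k}h_j(y)U_j$. Cauchy's estimates give $\|U_j\|_1\le e^{-2k}k^{-j/2}$, so
\[
\sum_{j\le k}\|h_j\|_\infty\|U_j\|_1\le(k+1)3^ke^{-2k}\le1 .
\]
Both $\sum_{l>k}|x|^l/\sqrt{l!}$ and the Taylor remainder of $U$ are at most $C^kk^{-k/2}$. The claim follows.

\emph{Step 2: approximate shifts and dilations.} Let $a=8\sqrt k$. Take a real Schwartz function $\chi$ whose Fourier transform $\widehat\chi$ equals one on $[-1,1]$, and put $\chi_a(y)=a\chi(ay)$. Define
\[
U(z)=\partial_zF_z+F_z*\chi_a',\qquad V(z)=y1\{|y|>a\}F_z(dy).
\]
The Fourier transform of $U(z)$ is $is\,e^{isz-s^2/2}\{1-\widehat\chi(s/a)\}$, which vanishes for $|s|\le a$. For $|s|\ge a$ and $|z|\le\sqrt k$ we have $|e^{isz-s^2/2}|\le e^{-3s^2/8}$. The inequality $\|f\|_1\le C(\|\widehat f\,\|_{\mathcal L^2}+\|\widehat f\,'\|_{\mathcal L^2})$ shows that $U$ meets the conditions of Step 1 for large $k$, and $U(z)$ has mass zero. The Gaussian tail bound shows that $V$ meets the norm condition as well.

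Let $\mathsf D$ be the sum of $E_U$ and convolution with $-\chi_a'$. Let $\mathsf X$ be the sum of $E_V$ and multiplication by $y1\{|y|\le a\}$. Both kernels have norm $O(\sqrt k)$, and the rows of $\mathsf D$ have mass zero. By construction, $F_x\mathsf D\approx\partial_xF_x=(y-x)F_x$ and $F_x\mathsf X\approx yF_x$. Consequently
\[
F_x(\mathsf D-\mathsf X)\mathsf D\approx-x\,\partial_xF_x .
\]

For the shift take $\mathsf G=\mathsf D$, $x_u=x+u$ and $\tau=c/\sqrt k$. For the dilation take $\mathsf G=(\mathsf D-\mathsf X)\mathsf D$, $x_u=e^{-u}x$ and $\tau=c/k$. Integrating the derivative of $u\mapsto F_{x_u}e^{(\tau-u)\mathsf G}$ over $[0,\tau]$ gives
\[
\sup_{x\in I}\|F_xe^{\tau\mathsf G}-F_{x_\tau}\|_1\le n^{-2}.
\]
If $c$ is small, the kernel $E=e^{\tau\mathsf G}-\Id$ has norm at most $\epsilon$. Its rows have mass zero.

\emph{Step 3: positivity.} Starting from the total variation kernel $|E|$, add mass on the diagonal to obtain a kernel $W\ge|E|$ whose rows have mass $\epsilon$. Put
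\[
K'=(1-\epsilon)\sum_{j\ge0}W^j,\qquad K=(\Id+E)K' .
\]
Then $K'=(1-\epsilon)\Id+WK'$ and $K=(1-\epsilon)\Id+(W+E)K'$. Since $W+E$ is nonnegative with row mass $\epsilon$, both kernels belong to $\Ke$. Finally, $F_xK-F_{x_\tau}K'=(F_xe^{\tau\mathsf G}-F_{x_\tau})K'$, which proves \eqref{eq:confuse}. \qed

\section{Proof of Theorem 3}

We use four classical facts about entire functions. The second is due to P\'olya (1926), and the others can be found in Boas (1954, Chapters 3, 5 and 6).
\begin{itemize}
\item[(i)] A nonconstant entire function that is bounded on a path to infinity has order at least $1/2$ (Wiman).
\item[(ii)] If $f$ and $u$ are entire and $f\circ u$ has finite order, then $u$ is a polynomial or $f$ has order zero.
\item[(iii)] If $f\not\equiv0$ has exponential type, its indicator $\limsup_{x\to\infty}x^{-1}\log|f(xe^{i\omega})|$ is the support function of a nonempty compact convex set. The type of $f$ is the maximum of the indicator.
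\item[(iv)] A function of exponential type zero that is bounded on the real axis is constant.
\end{itemize}
In this section $\Lambda(z)=|z|-\re z$.

\begin{lemma}\label{lem:indicator}
Let $f$ be entire, $a>0$ and $c\in\mathbb C$. If $\log|f(z)|\le\min\{\Lambda(z),\Lambda(c-az)\}$ for all $z$, then $f$ is constant.
\end{lemma}

\begin{proof}
We may assume $f\not\equiv0$. Its indicator is at most $1-\cos\omega$ and at most $a(1+\cos\omega)$. These are the support functions of the discs $\{|\zeta+1|\le1\}$ and $\{|\zeta-a|\le a\}$, which meet only at zero. By (iii), $f$ has type zero. The first bound in the hypothesis shows that $f$ is bounded on the positive axis, and the second that it is bounded on the negative axis. Now apply (iv).
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $K,K'$ be nonnegative matrices on $\{0,1,\ldots\}$ with row sums at most one and diagonal entries at least $w>0$. Let $\mu,\nu:[0,1]\to(0,\infty)$ be continuous. If the Poisson laws satisfy $F_{\mu(t)}K=F_{\nu(t)}K'$ for all $t$, then $\nu-\mu$ is constant.
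\end{lemma}

\begin{proof}
The functions $p(z)=F_zK$ and $q(z)=F_zK'$ are entire with values in $\ell^1$, and their norms are at most $e^{\Lambda(z)}$. For $x>0$, both $p(x)$ and $q(x)$ dominate $wF_x$, whose mass escapes to infinity with $x$. Thus
\begin{equation}\label{eq:escape}
\text{neither $p(x)$ nor $q(x)$ converges in $\ell^1$ along any sequence $x\to+\infty$.}
\end{equation}
In particular, $p$ and $q$ are nonconstant. It follows that $\nu$ is constant on every interval on which $\mu$ is constant, and we may assume that $\mu$ is nonconstant. Choose a nonconstant coordinate $p_j$. Then $q_j$ is nonconstant too.

Call $t_0$ regular if $\mu$ is not constant near $t_0$ and $p_j(\mu(t_0))$ is not a critical value of $p_j$ or $q_j$. We shall show that $\nu-\mu$ is constant near each regular point. This is enough. Indeed, $\nu-\mu$ takes countably many values on the set where it is locally constant. At every other point, $p_j(\mu(t))=q_j(\nu(t))$ is a critical value, so $(\mu(t),\nu(t))$ lies in a countable set. A continuous function on $[0,1]$ with countable range is constant.

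Fix a regular $t_0$ and put $x_0=\mu(t_0)$. Using the local inverse of $q_j$ at $\nu(t_0)$, define $\psi=q_j^{-1}\circ p_j$ near $x_0$. Then $\nu=\psi\circ\mu$ near $t_0$. Hence $p=q\circ\psi$ on a nondegenerate real interval, and so on a complex neighbourhood of $x_0$.

\emph{Step 1: a common factor.} We construct entire functions $f:\mathbb C\to\ell^1$ and $u,v:\mathbb C\to\mathbb C$ such that
\begin{equation}\label{eq:factor}
p=f\circ u,\qquad q=f\circ v,\qquad u=v\circ\psi\ \text{ near }x_0 .
\end{equation}
For related constructions of common factors, see Eremenko and Rubel (1996). The $\ell^1$-valued germs $p\circ p_j^{-1}$ and $q\circ q_j^{-1}$ at $p_j(x_0)$ coincide. Let $X$ be the Riemann surface of all analytic continuations of this germ, with the branch points given by convergent Puiseux series in nonnegative powers adjoined. Evaluation of germs defines a holomorphic map $f:X\to\ell^1$.

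The set $\{z:p_j'(z)\ne0\}$ is connected. At each of its points, the local inverse of $p_j$ therefore gives a germ $p\circ p_j^{-1}$ that is a point $u(z)$ of $X$. Near a critical point $z_1$ we have $p_j-p_j(z_1)=\zeta^l$ in a local coordinate $\zeta$. The expansion of $p$ in powers of $\zeta$ is then a Puiseux series, so $u$ extends holomorphically to $z_1$. This defines $u:\mathbb C\to X$, and $v$ is defined in the same way from $q$. These maps satisfy \eqref{eq:factor}.

The universal cover of $X$ is not the sphere, because $f$ is nonconstant. It is not the disc, because $u$ lifts to a nonconstant entire function. By uniformization it is $\mathbb C$. Lift $u$ and $v$ so that $u(x_0)=v(\psi(x_0))$, and compose $f$ with the covering map. This gives \eqref{eq:factor} with entire functions.

\emph{Step 2: $\psi$ is affine and increasing.} By \eqref{eq:escape}, $u(x)\to\infty$ as $x\to+\infty$. Since $|f_j(u(x))|=|p_j(x)|\le1$, fact (i) shows that $f_j$ has order at least $1/2$. The order of $p_j$ is at most one, so $u$ is a polynomial by (ii). The order of $f_j\circ u$ is then $\deg u$ times that of $f_j$, whence $\deg u\le2$. If $\deg u=2$, then $p_j(z)=p_j(c-z)$ for some $c$, contrary to Lemma~\ref{lem:indicator}.

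Thus $u$ is affine, and so is $v$ by the same argument. It follows that $\psi(z)=az+\gamma$ with real $a\ne0$ and real $\gamma$, and that $p(z)=q(az+\gamma)$ on $\mathbb C$. Lemma~\ref{lem:indicator} also excludes $a<0$.

\emph{Step 3: the slope is one.} Suppose $a\ne1$. Exchanging $p$ and $q$ if necessary, we may take $a<1$. For $z=xe^{i\omega}$ with $x>0$,
\[
\sum_{y'}p_{y'}(z)e^{-i\omega y'}=e^{x-z}\sigma_x(\omega),\qquad
\sigma_x(\omega)=\sum_{y,y'}F_x(\{y\})K(y,y')e^{i\omega(y-y')}.
\]
We have $|\sigma_x|\le1$, and the average of $\sigma_x$ over $[-\pi,\pi]$ is $\sum_yF_x(\{y\})K(y,y)\ge w$. Hence $|\sigma_x(\omega)|\ge w/2$ for some $\omega$ with $\pi w/2\le|\omega|\le\pi$. At the corresponding $z$,
\[
\tfrac w2e^{\Lambda(z)}\le\|p(z)\|_1=\|q(az+\gamma)\|_1\le e^{a\Lambda(z)+2|\gamma|}.
\]
Since $\Lambda(z)\ge x\{1-\cos(\pi w/2)\}$, this fails for large $x$. Thus $a=1$, and $\nu=\mu+\gamma$ near $t_0$.
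\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that (a) fails. By Lemma~\ref{lem:tests}, there are $\eta>0$ and sequences $\mu_l,\nu_l\in\M$ and $K_l,K_l'\in\Ke$ with
\[
\Delta(\mu_l,\nu_l)\ge\eta,\qquad\sup_t\|F_{\mu_l(t)}K_l-F_{\nu_l(t)}K_l'\|_1\to0 .
\]
Along a subsequence, $\mu_l\to\mu$ and $\nu_l\to\nu$ uniformly, while $K_l\to K$ and $K_l'\to K'$ entrywise. The limiting matrices have row sums at most one and diagonal entries at least $1-\epsilon$. Dominated convergence in each coordinate gives $F_{\mu(t)}K=F_{\nu(t)}K'$. Lemma~\ref{lem:poisson} now yields $\Delta(\mu,\nu)=0$, a contradiction.

Part (b) follows from Theorem~\ref{thm:upper} and from Example~\ref{ex:gauss} with a nonconstant $\mu_0$. For (c), use Example~\ref{ex:bin} with a nonconstant $\mu_0$ taking values in the interior of $I$ and a small fixed $\beta>0$.
\end{proof}

\section{Proofs of Theorem 4 and Corollary 1}

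\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $z\in S$, let $E_z$ have $\lambda$-density $e^{zy}$ under (B1) and $z^y$ under (B2). The function $H(z)=E_zK(K')^{-1}$ is holomorphic on $S$. Let $J$ be the range of $z(g)$, a nondegenerate interval. At $z(g(t))$, the measure $H$ is a positive multiple of $E_{z(\widetilde g(t))}$. The measures that are absolutely continuous with respect to $\lambda$ form a closed subspace. By the identity theorem, $H(z)$ therefore has a density $H_z\in\mathcal L^1(\lambda)$ for every $z\in S$.

Let $\mathcal D$ be the distributional derivative under (B1), and the shift $(\mathcal Dh)(y)=h(y+1)$ under (B2). For a smooth compactly supported, respectively finitely supported, function $\chi$ put
\[
\alpha_\chi(z)=\langle H_z,\chi\rangle,\qquad\beta_\chi(z)=\langle\mathcal DH_z,\chi\rangle,
\]
where the pairing uses Lebesgue or counting measure. These functions are holomorphic, because the density of $\lambda$ is locally bounded below. For $z\in J$, $H_z$ is an eigenfunction of $\mathcal D$. Thus $\alpha_\chi\beta_{\chi'}=\alpha_{\chi'}\beta_\chi$ for any two test functions, first on $J$ and then on $S$.

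It follows that $\psi=\beta_\chi/\alpha_\chi$ is a meromorphic function that does not depend on the choice of $\chi$ with $\alpha_\chi\not\equiv0$. It satisfies $\psi(z(g(t)))=z(\widetilde g(t))$. It has no poles: near any $z_1\in S$, divide $H$ by the largest possible power of $z-z_1$, and choose $\chi$ whose pairing with the quotient is nonzero at $z_1$.

We now have $\mathcal DH_z=\psi(z)H_z$ on $S$. Outside the isolated zeros of $H$, the density $H_z$ is a nonzero multiple of $e^{\psi(z)y}$ or $\psi(z)^y$. Its integrability forces $\psi(z)\in\overline S$, and by continuity this holds on all of $S$. Since $K$ is injective, $\widetilde g$ is nonconstant, and so is $\psi$. The open mapping theorem gives $\psi(S)\subset S$.

Exchanging $g$ and $\widetilde g$ gives a holomorphic map $\widetilde\psi:S\to S$. Both compositions of $\psi$ and $\widetilde\psi$ equal the identity on an interval, and hence on $S$. Finally, $\psi$ is real on $J$, and therefore on $S\cap\mathbb R$.
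\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Here $S=\{\re z<0\}$, so $\psi(\theta)=c\theta$ or $\psi(\theta)=c/\theta$ for some $c>0$. By analyticity, $P_\theta K=P_{\psi(\theta)}K'$ for all $\theta<0$. This implies
\[
\|P_\theta-P_{\psi(\theta)}\|_1\le2\epsilon/(1-\epsilon)<2,
\]
which rules out $c/\theta$ on letting $\theta\to0$.

In the remaining case, $P_{c\theta}$ is the law of $Y/c$ for $Y\sim P_\theta$. Completeness of the family gives $K(y,\cdot)=K'(y/c,\cdot)$ for almost every $y>0$. This probability measure has mass greater than $1/2$ at $y$ and at $y/c$. Hence $c=1$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

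Birman, M. \v S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 295--317.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Breunig, C. and Martin, S. (2021). Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

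Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. \emph{Adv. Math.} 124, 334--354.

Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{J. Econometrics} 87, 239--269.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kalogridis, I., Claeskens, G. and Van Aelst, S. (2022). Robust and efficient estimation of nonparametric generalized linear models. arXiv:2201.11466.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

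Molinari, F. (2008). Partial identification of probability distributions with misclassified data. \emph{J. Econometrics} 144, 81--117.

P\'olya, G. (1926). On an integral function of an integral function. \emph{J. London Math. Soc.} 1, 12--15.

\endgroup
\end{document}
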